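\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf How Much Can Optimal Cox Regression Subsampling Be Improved?\\[2mm]
\large Sharp Rare-Event Bounds for Estimation from the Retained Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When failures are rare, a Cox model can be fitted to all failures and a weighted subsample of $d$ censored subjects per failure. Keret and Gorfine found the best sampling probabilities for this estimator. We determine how much can be gained by changing both the estimator and the sampling rule. The competitors see every failure and may sample censored subjects adaptively, but they receive no totals computed from the contents of discarded records. Covariates are bounded and external, and may be time-dependent. Their joint law with the entry and censoring times is unrestricted.
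The following constants hold in the limit where the largest individual cumulative hazard tends to zero, and we give explicit corrections away from this limit. If the cohort size is unavailable, no regular procedure improves on the optimized variance by a factor larger than $1+1/\{4d(d+1)\}$. This is $1.0125$ for $d=4$. Moreover, the weighted estimator with $d+1$ censored subjects per failure matches every such procedure with $d$. If the cohort size is available, the factor is $(4d+4)/(4d+1)$ for $d\ge1/3$, and $d+1$ becomes $4d+1$. With suitably chosen probabilities the comparisons hold in the Loewner order. Explicit examples show that none of the four constants can be lowered.
\end{abstract}

{\bf keywords:} Adaptive sampling; Inverse probability weighting; Local minimax bound; Loewner ordering; Optimal sampling; Rare events; Survival analysis.

\section{Introduction}

Biobanks and health registries follow very large cohorts, in which few subjects develop any given disease. Fitting a proportional-hazards model \citep{cox} to such data can be expensive, and most of the expense is due to the censored subjects. \citet{kg} proposed to keep all $n_e$ failures, draw $q$ censored observations with unequal probabilities, and maximize an inverse-probability-weighted partial likelihood. They derived the probabilities that minimize the trace of the asymptotic covariance. Their UK Biobank application has 2,792 colorectal cancer cases among 484,918 participants, and its time-fixed analysis uses $d=q/n_e=4$.

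These probabilities are optimal for one estimator and one way of drawing the sample. Weighted estimators are generally inefficient, a better estimator calls for different probabilities, and the probabilities could be revised as the sample accumulates. It is natural to ask how much these changes can achieve together.

The question requires a restriction on what survives of the discarded data. If the full-data score can be evaluated at a root-$n$ consistent pilot estimate, one Newton step recovers full efficiency. We study estimation from the retained records. The sampling rule may inspect a censored record to decide whether to keep it, but the contents of a rejected record are not passed on. We treat two schemes. In the \emph{uncounted} scheme, rejected records leave no trace. In the \emph{counted} scheme, the analyst knows the cohort size and observes every rejection. For both, we find the largest possible improvement in the rare-event limit.

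\subsection{Related Work}

Optimal probabilities for weighted Cox regression were also derived by \citet{zhang}, who subsample the failures as well. \citet{agassi} gave rules for choosing $q$ in the procedure of \citet{kg}. \citet{su} attain full-data efficiency by adding whole-data moments, which our class excludes.

The closest work is \citet{wzw}, on binary regression with rare events. They optimize the probabilities for the weighted estimator. They then show that, for a given sampling function, a conditional likelihood estimator is at least as efficient, and is best in a class of asymptotically unbiased estimators. \citet{wwzz} obtain analogous results for sparse models. These optimality results hold the sampling function fixed. In a different setting, where the responses are hidden at selection, \citet{kmt} show that unbiased weighting can lose an unbounded factor. For that setting, \citet{active} gives minimax rates under adaptive sampling, up to logarithmic factors.

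For the Cox model, information bounds under given case-cohort and two-phase designs are due to \citet{zg} and \citet{nan}, and \citet{tao} optimize two-phase designs for efficient estimators. The relative efficiency $d/(d+1)$ of nested case-control sampling under a null effect is classical \citep{gl}. We are not aware of an earlier sharp bound on the gain from optimizing the design and the estimator jointly when all failures are kept.

Our proof uses the van Trees inequality \citep{gill}, along a submodel in which every candidate record is equally informative. This device goes back to optimal design theory \citep{elfving,puk}. \citet{armstrong} used it to show that adaptive treatment assignment cannot beat the best fixed assignment; see also \citet{li}. What is needed here is such a submodel for the Cox model, an account of the information carried by failures and by rejections, and examples that attain the resulting bound.

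\subsection{Main Contributions}

All results assume bounded external covariates, an unrestricted law of covariates and follow-up, and estimation from the retained records of whole subjects.

$\bullet$ We prove a local minimax bound over all estimators and all adaptive sampling rules, at any fixed event rate (Theorem 1). Let $A$ be the full-data value of a trace criterion. For a number $\kappa\in[0,1]$ determined by the model, optimal weighting achieves $A(1+\kappa/d)$. In the rare-event limit, no procedure goes below
\[
\frac{A}{1-\kappa/(1+d)}\quad\mbox{(uncounted)},\qquad
\frac{A}{1-\kappa/(1+4d)}\quad\mbox{(counted)} .
\]

$\bullet$ For every $\kappa\in(0,1)$ and $d>0$, we construct models and estimators that attain these two values in the limit (Theorem 2).

$\bullet$ We deduce that every regular procedure is dominated in the Loewner order, up to an explicit factor, by the weighted estimator with suitable fixed probabilities (Theorem 3). The rare-event limit of this factor is sharp. In that limit and in the uncounted scheme, one more censored subject per failure compensates for every possible improvement in design and analysis.

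\subsection{Paper Outline}

Section 2 defines the procedures and proves the three theorems. Section 3 treats refinements of the Cox model, and shows that the near-optimality fails for sampling of pseudo-observations. Section 4 tabulates the constants, and Section 5 discusses what remains open.

\section{Methodology}

\subsection{Notation and Model Formulation}

A subject is described by $Z=(L,C,X(\cdot))$, consisting of an entry time, a censoring time and a covariate path in $\mathbb{R}^r$, where $0\le L\le C\le\tau$. Let $G$ be the law of $Z$ in the cohort. Let $T$ be the observed exit time, $\Delta$ the failure indicator, and $Y(t)=I(L<t\le T)$. For $z=(l,c,x(\cdot))$, put
\[
\Lambda_z(t)=\int_0^t I(l<s\le c)\,e^{\beta^{oT}x(s)}\lambda_0(s)\,ds,\qquad \mu(z)=\Lambda_z(\tau).
\]
Define
\[
\bar x(t)=\frac{\E\{Y(t)e^{\beta^{oT}X(t)}X(t)\}}{\E\{Y(t)e^{\beta^{oT}X(t)}\}},\qquad
\Sigma=\E\big[\Delta\{X(T)-\bar x(T)\}^{\otimes2}\big],
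\]
with $0/0=0$. The full-data partial-likelihood estimator has asymptotic covariance $\Sigma^{-1}$. Our assumptions are as follows.

\begin{itemize}
\item[\bf A.1] Given $Z$, the failure hazard on $(L,C]$ is $\lambda_0(t)e^{\beta^{oT}X(t)}$. The function $\lambda_0$ and the law $G$ are unrestricted nuisance parameters.
\item[\bf A.2] The covariate paths are uniformly bounded, and $\int_0^\tau\lambda_0(t)\,dt<\infty$.
\item[\bf A.3] The matrix $\Sigma$ is positive definite.
\end{itemize}

Rarity of the event is measured by
\[
\delta=\operatorname*{ess\,sup}\mu(Z),\qquad \epsilon=\Pr(\Delta=1)=\E(1-e^{-\mu(Z)})\le1-e^{-\delta}.
\]
A censored record consists of $Z$. A failure record consists of $(Z,T)$. This is more than is usually observed for a failure, which only strengthens the lower bounds. In our examples nothing extra is revealed.

We now describe the benchmark. Let
\[
a(z)=\int_0^\tau\{x(t)-\bar x(t)\}\,d\Lambda_z(t).
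\]
Let $\mathcal{R}$ be the set of functions $\rho(z)$ that are bounded, bounded away from zero, and satisfy $\E\{(1-\Delta)\rho(Z)\}=1$. Suppose that $q$ censored subjects are drawn with replacement, with probabilities proportional to $\rho(Z_i)$, and that $q/n\to d\epsilon$. The population version of the asymptotic covariance in Theorem 2 of \citet{kg} is then
\begin{equation}\label{V}
\V(\rho,d)=\W(\rho,d)-\frac{1}{d\epsilon}\big[\Sigma^{-1}\E\{(1-\Delta)a\}\big]^{\otimes2},
\end{equation}
where
\[
\W(\rho,d)=\Sigma^{-1}+\frac{1}{d\epsilon}\Sigma^{-1}\E\left\{(1-\Delta)\frac{aa^T}{\rho}\right\}\Sigma^{-1}.
\]
Every $\rho\in\mathcal{R}$ satisfies their positivity condition on the probabilities. All our comparisons concern the matrix (\ref{V}), and our proofs do not use their limit theorem.

Fix a nonzero $k\times r$ matrix $K$, and put
\[
B=K\Sigma^{-1},\qquad \xi(z)=\|Ba(z)\|,\qquad m=\E\{(1-\Delta)\xi\},
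\]
\[
A=\tr(K\Sigma^{-1}K^T),\qquad \kappa=\frac{m^2}{A\epsilon}.
\]
By the Cauchy--Schwarz inequality, $\E\{(1-\Delta)\xi^2/\rho\}\ge m^2$. Taking $\rho\propto\xi+\eta$ and letting $\eta\downarrow0$ approaches equality. Hence
\begin{equation}\label{opt}
\inf_{\rho\in\mathcal{R}}\tr\{K\V(\rho,d)K^T\}\le
\inf_{\rho\in\mathcal{R}}\tr\{K\W(\rho,d)K^T\}=A\left(1+\frac{\kappa}{d}\right).
\end{equation}
The rule $\rho\propto\xi$ is the A-optimal rule of \citet{kg} when $K=I$, and their L-optimal rule when $K=\Sigma$. When $K$ selects some coordinates, it is their A-optimal rule for that subset.

\subsection{Procedures Based on the Retained Records}

A procedure first receives all failure records, free of charge. It then runs a number of sampling rounds, which is bounded for each $n$ but otherwise arbitrary. Finally it reports an estimator $\hat\beta$. Each of its decisions is a measurable function of everything it has seen and of an independent random seed. We call this information the \emph{transcript}.

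\medskip\noindent
{\bf Uncounted scheme.} The subjects form a Poisson process with intensity $n\nu$, where $\nu$ is an unknown finite measure whose true value is $G$. The unknown total mass of $\nu$ expresses that the cohort size is unavailable. In each round the procedure chooses a function $\pi(z)\in[0,1]$. Each censored record not yet retained is retained independently with probability $\pi(Z_i)$. The procedure sees the retained records only.

\medskip\noindent
{\bf Counted scheme.} There are $n$ independent subjects with law $\nu=G$, and the procedure knows which of them are censored. In each round it chooses a censored subject $i$ not yet retained, and a function $\pi$. With probability $\pi(Z_i)$ the record is retained and shown. Otherwise the procedure learns only that it was rejected. A subject may be tried repeatedly.

\medskip
Both schemes allow pilot samples, several passes, probabilities that depend on the failures, and arbitrary estimators. Neither supplies totals computed from the contents of rejected records. In particular, the normalizing sum of the with-replacement sampler behind (\ref{V}) is not supplied, since a suitable choice of such a sum can reveal the full-data score. That sampler is therefore our benchmark, and not a member of the class. Independent retention with fixed probabilities, followed by weighted Cox regression as in \citet{bw}, is a member under both schemes.

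A \emph{path} is a family $(\beta_\theta,\lambda_\theta,\nu_\theta)$, indexed by a vector $\theta$ near $0$, which equals $(\beta^o,\lambda_0,G)$ at $\theta=0$. We require that $\beta_\theta$ be affine in $\theta$, and that $\log(\lambda_\theta/\lambda_0)$ and $\log(d\nu_\theta/dG)$ be continuously differentiable in $\theta$ with uniformly bounded gradients. In the counted scheme, $\nu_\theta$ must be a probability measure.

Let $Q$ be the number of retained censored records, including any pilot. A procedure has \emph{budget $d$} if, for every path and every $H>0$,
\begin{equation}\label{budget}
\limsup_{n\to\infty}\ \sup_{\|\theta\|\le H/\sqrt n}n^{-1}\E_\theta Q\le d\epsilon .
\end{equation}
This holds, for example, if $Q\le dn_e$. A procedure is \emph{regular with covariance $V$} if $\sqrt n(\hat\beta-\beta_{\theta_n})$ has the same limit law under every path and every sequence $\theta_n=O(n^{-1/2})$, and this law has finite second-moment matrix $V$.

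To treat the two schemes together, set
\[
(\chi,\omega)=\begin{cases}(1,\ e^{\delta})&\mbox{in the uncounted scheme},\\ (4,\ e^{6\delta})&\mbox{in the counted scheme},\end{cases}
\qquad D=\chi d .
\]

\subsection{The Lower Bound}

\begin{theorem}
Assume A.1--A.3, and fix a scheme, $d>0$ and $K\ne0$. There is a path along which every procedure with budget $d$ satisfies
\begin{equation}\label{lower}
\sup_{H,M>0}\ \liminf_{n\to\infty}\ \sup_{\|\theta\|\le H/\sqrt n}
\E_\theta\min\big\{n\|K(\hat\beta-\beta_\theta)\|^2,M\big\}
\ \ge\ \frac{A}{\omega-\kappa/(1+D)} .
\end{equation}
If the procedure is regular with covariance $V$, then $\tr(KVK^T)$ is at least the right side of (\ref{lower}).
\end{theorem}

The proof uses three lemmas. Write $u(t,z)=B\{x(t)-\bar x(t)\}$, so that $Ba(z)=\int_0^\tau u\,d\Lambda_z$. The first lemma shows, in particular, that the denominator in (\ref{lower}) is positive.

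\begin{lemma}
Under A.1--A.3, $\E\xi^2\le(e^\delta-1)A$, $\ m\le\E\xi\le e^\delta m$, and $\kappa\le1$.
\end{lemma}

\begin{proof}[Proof of Lemma 1]
Let $A(z)=\int_0^\tau\|u(t,z)\|^2e^{-\Lambda_z(t)}d\Lambda_z(t)$. Then
\[
\E A(Z)=\E\{\Delta\|u(T,Z)\|^2\}=\tr(B\Sigma B^T)=A .
\]
The Cauchy--Schwarz inequality gives
\[
\xi(z)^2\le A(z)\int_0^\tau e^{\Lambda_z(t)}d\Lambda_z(t)=(e^{\mu(z)}-1)A(z),
\]
which proves the first claim. The second follows from $m=\E(e^{-\mu}\xi)$. For the third,
\[
m\le\E\sqrt{e^{-2\mu}(e^\mu-1)A(Z)}\le\E\sqrt{(1-e^{-\mu})A(Z)}\le\sqrt{\epsilon A}. \qedhere
\]
\end{proof}

We now construct the path. Let $v(z)=Ba(z)/\xi(z)$ when $\xi(z)>0$, and let $v(z)$ be a fixed unit vector otherwise. Put
\[
\gamma=\frac{m}{(1+D)\epsilon},\qquad
b=\begin{cases}0&\mbox{(uncounted)},\\-\gamma\,\E v(Z)&\mbox{(counted)}.\end{cases}
\]
For $\theta\in\mathbb{R}^k$, define
\[
\beta_\theta=\beta^o+B^T\theta,\qquad
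\lambda_\theta(t)=\lambda_0(t)\exp\big[\theta^T\{b-B\bar x(t)\}\big].
\]
The individual cumulative hazards then satisfy $d\Lambda_{z,\theta}=e^{\theta^T(u+b)}d\Lambda_z$. With $\mu_\theta(z)=\Lambda_{z,\theta}(\tau)$, let
\[
\nu_\theta(dz)=N(\theta)^{-1}\exp\big\{\mu_\theta(z)-\mu(z)-\gamma\theta^Tv(z)\big\}\,G(dz).
\]
Here $N(\theta)$ is the normalizing constant in the counted scheme, and $N(\theta)=1$ in the uncounted scheme. By A.2 this is a path. It is chosen so that the measure of the censored records is exactly
\begin{equation}\label{cens}
f_\theta(dz)=e^{-\mu_\theta(z)}\nu_\theta(dz)=N(\theta)^{-1}e^{-\gamma\theta^Tv(z)}f_0(dz),\qquad\|v(z)\|=1 .
\end{equation}

By \emph{information} we mean the expected squared norm of the score. Let $nJ(\theta)$ be the information in what the procedure receives before the first round. Let $I_n(\theta)$ be the information in the whole transcript. Lemma 2 shows that the sampling rule enters the bound only through the number of records it keeps.

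\begin{lemma}
Along this path, the likelihood ratio of the transcript relative to $\theta=0$ is positive and continuously differentiable in $\theta$. Its score has mean zero, and
\[
I_n(\theta)\le nJ(\theta)+\chi\gamma^2\,\E_\theta Q .
\]
\end{lemma}

\begin{proof}[Proof of Lemma 2]
The decisions of the procedure do not involve $\theta$. The likelihood ratio is therefore the product of the ratio for the initial data and the conditional ratios for the rounds. The initial ratio is positive and smooth, with a centered score, by A.2. We show that each round has a positive smooth ratio, and that its score has conditional mean zero and conditional second moment at most $\chi\gamma^2$ times the conditional expected number of records retained in that round. The scores of different rounds are then orthogonal to each other and to the initial score, and summation proves the lemma.

\emph{Uncounted scheme.} Let $g(z)$ be the product of the factors $1-\pi(z)$ over the earlier rounds. By induction and Poisson thinning, the remaining censored records form, given the transcript, a Poisson process with intensity $ngf_\theta$. The records $z_i$ retained in the current round form a Poisson process with intensity $n\pi gf_\theta$. By (\ref{cens}), the conditional likelihood ratio is
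\[
\exp\Big\{-\gamma\theta^T\sum_iv(z_i)-n\int\pi g\,(df_\theta-df_0)\Big\}.
\]
Its score is $-\gamma\{\sum_iv(z_i)-n\int v\pi g\,df_\theta\}$. This has mean zero and second moment $\gamma^2n\int\pi g\,df_\theta$, as required.

\emph{Counted scheme.} Let $g_i(z)$ be the product of the factors $1-\pi(z)$ over the earlier rounds in which subject $i$ was tried. By induction, the remaining records are independent given the transcript, and record $i$ has a law $P_\theta$ proportional to $g_if_\theta$. By (\ref{cens}), this is an exponential family with bounded score $-\gamma(v-\int v\,dP_\theta)$.

Let $O$ be the outcome of the round, which is either the record or a rejection. Its likelihood ratio is positive and smooth, and its score is $-\gamma\{\E(v\mid O)-\E v\}$. Here and below, expectations are conditional on the past and taken under $\theta$. Let $v_0=\E(v\mid\mbox{rejection})$, with $v_0=0$ if rejection is impossible. Then $\|v_0\|\le1$. Since the mean minimizes the expected squared distance,
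\begin{align*}
\E\|\E(v\mid O)-\E v\|^2&\le\E\|\E(v\mid O)-v_0\|^2\\
&=\E\{I(\mbox{retained})\|v-v_0\|^2\}\le4\Pr(\mbox{retained}). \qedhere
\end{align*}
\end{proof}

\begin{lemma}
The function $J$ is continuous at $0$, and $J(0)\le\omega A-2\gamma m+\epsilon\gamma^2$.
\end{lemma}

\begin{proof}[Proof of Lemma 3]
The failure records have measure
\[
F_\theta(dz,dt)=f_\theta(dz)\exp\{\Lambda_{z,\theta}(\tau)-\Lambda_{z,\theta}(t)\}\,d\Lambda_{z,\theta}(t).
\]
Let $s_\theta$ be the gradient of its log density. In the uncounted scheme, $J(\theta)=\int\|s_\theta\|^2dF_\theta$. In the counted scheme, the indicator of censoring contributes the additional term $\|\int s_\theta\,dF_\theta\|^2/(1-\int dF_\theta)$. Continuity follows by bounded convergence.

\emph{Uncounted scheme.} Here $s_0$ equals
\[
s=u(T,Z)+\int_T^\tau u\,d\Lambda_Z-\gamma v(Z).
\]
Consider the martingale integral $\zeta=\Delta u(T,Z)-\int_0^Tu\,d\Lambda_Z$. It satisfies $\E(\zeta\mid Z)=0$ and $\E\|\zeta\|^2=A$. The vector $\zeta+Ba(Z)-\gamma v(Z)$ equals $s$ when $\Delta=1$, and equals $-\gamma v(Z)$ when $\Delta=0$. Computing its second moment in two ways gives
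\[
\E(\Delta\|s\|^2)+(1-\epsilon)\gamma^2=A+\E(\xi-\gamma)^2 .
\]
Write $J_*=\E(\Delta\|s\|^2)$. By Lemma 1,
\begin{equation}\label{Jstar}
J_*=A+\E\xi^2-2\gamma\E\xi+\epsilon\gamma^2\le e^\delta A-2\gamma m+\epsilon\gamma^2 .
\end{equation}
This is the claim for the uncounted scheme. The calculation is valid for every $\gamma\ge0$.

\emph{Counted scheme.} Define $s$ and $J_*$ by the same formulas, with the present value of $\gamma$. Since $\epsilon\gamma\le m$, (\ref{Jstar}) gives $J_*\le e^\delta A$. By the choice of $b$,
\[
\nabla\log N(0)=\E(Ba+b\mu-\gamma v)=\E Ba+b\,\E\mu+b .
\]
Hence
\[
s_0=s+b\{\Lambda_Z(\tau)-\Lambda_Z(T)-\E\mu\}-\E Ba,
\]
and so $\|s_0-s\|\le\gamma\delta+\E\xi$. Lemma 1 gives
\[
\sqrt\epsilon\,\gamma\le\sqrt A,\qquad
\sqrt\epsilon\,\E\xi\le e^\delta\epsilon\sqrt A\le(e^\delta-1)\sqrt A .
\]
Therefore $\{\E(\Delta\|s_0-s\|^2)\}^{1/2}\le2(e^\delta-1)\sqrt A$. Also, $\|\E(\Delta s_0)\|^2\le\epsilon\,\E(\Delta\|s_0\|^2)$. By Minkowski's inequality,
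\[
J(0)\le\frac{\E(\Delta\|s_0\|^2)}{1-\epsilon}\le e^\delta\big\{\sqrt{J_*}+2(e^\delta-1)\sqrt A\big\}^2 .
\]
The right side minus $J_*$ is nondecreasing in $J_*$. Using $J_*\le e^\delta A$ and $e^{\delta/2}+2(e^\delta-1)\le e^{5\delta/2}$, we obtain $J(0)-J_*\le(e^{6\delta}-e^\delta)A$. Adding (\ref{Jstar}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Fix $H$. By Lemmas 2 and 3, the budget condition (\ref{budget}), and the choice of $\gamma$,
\begin{equation}\label{info}
\limsup_{n\to\infty}\sup_{\|\theta\|\le H/\sqrt n}\frac{I_n(\theta)}{n}
\le\omega A-2\gamma m+(1+D)\epsilon\gamma^2
=A\left(\omega-\frac{\kappa}{1+D}\right).
\end{equation}

The map $\psi(\theta)=K\beta_\theta$ has derivative $K\Sigma^{-1}K^T$. This matrix has trace $A$ and operator norm at most $A$. For $\|\theta\|\le H/\sqrt n$, the value $\psi(\theta)$ thus lies in the ball of radius $AH/\sqrt n$ about $\psi(0)$. Let $\hat\psi$ be the projection of $K\hat\beta$ onto this ball. Then
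\begin{equation}\label{trunc}
n\|\hat\psi-\psi(\theta)\|^2\le\min\{n\|K(\hat\beta-\beta_\theta)\|^2,\,4A^2H^2\}.
\end{equation}

Let $\varpi$ be the density on $\mathbb{R}^k$ proportional to $(1-\|\theta\|^2)_+^3$, and let $i_k=\int\|\nabla\varpi\|^2/\varpi<\infty$. Let $\varpi_n$ be its rescaling to the ball of radius $H/\sqrt n$, and let $\ell_\theta$ be the likelihood ratio of the transcript. Integration by parts in $\theta$ gives
\[
\int\E_\theta\big[\{\hat\psi-\psi(\theta)\}^T\nabla\log\{\ell_\theta\varpi_n(\theta)\}\big]\varpi_n(\theta)\,d\theta=A .
\]
Since the score has mean zero, the Cauchy--Schwarz inequality yields the van Trees bound
\[
\int n\,\E_\theta\|\hat\psi-\psi(\theta)\|^2\varpi_n(\theta)\,d\theta\ge
\frac{A^2}{n^{-1}\int I_n(\theta)\varpi_n(\theta)\,d\theta+i_k/H^2}.
\]
Combine this with (\ref{info}) and (\ref{trunc}), take $M=4A^2H^2$, and let $H\to\infty$. This proves (\ref{lower}).

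For a regular procedure, fix $H$ and $M$, and choose $\theta_n$ within $1/n$ of attaining the inner supremum in (\ref{lower}). The loss is bounded and continuous, so its expectation converges to a limit that is at most $\tr(KVK^T)$. This proves the last assertion.
\end{proof}

The term $1+D$ in the bound has a simple meaning. Along the path, each retained censored record carries information at most $\chi\gamma^2$. The same change in the covariate law also affects the failures, and contributes $\gamma^2$ for each of them. The failures thus act as one additional control per case.

\subsection{Attainment of the Bound}

\begin{theorem}
Fix a scheme, $d>0$ and $\kappa_0\in(0,1)$, and take $r=1$ and $K=1$. There is a sequence of models satisfying A.1--A.3, with $\delta\to0$ and $\kappa\to\kappa_0$. In these models there are regular nonadaptive procedures with budget $d$ whose variances $V$ satisfy
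\[
\frac{V}{A}\to\frac{1}{1-\kappa_0/(1+D)},
\]
whereas
\[
\inf_{\rho\in\mathcal{R}}\frac{\V(\rho,d')}{A}\to1+\frac{\kappa_0}{d'}\quad\mbox{for every }d'>0 .
\]
Each model has a time-fixed covariate with four values, no delayed entry, and a common censoring time.
\end{theorem}

\begin{proof}[Proof of Theorem 2]
\emph{The models.} Put
\[
\alpha=\frac{D}{1+D},\quad\sigma^2=\frac1{\kappa_0}-1,\quad x_1=1-\alpha,\quad x_2=1+\frac{\sigma^2}{\alpha},\quad w=\frac{\alpha^2}{\alpha^2+\sigma^2}.
\]
Let $F$ give mass $(1-w)/2$ to each of $\pm x_1$, and mass $w/2$ to each of $\pm x_2$. Direct calculation gives
\begin{equation}\label{moments}
\int|x|\,dF=1,\qquad\int x^2dF=1+\sigma^2,\qquad
\frac1{x_2^2}\left(\frac1w+\frac1D\right)=\frac1{\alpha+\sigma^2}.
\end{equation}
Take $L=0$, $C=1$, a constant baseline hazard $\lambda$, and $G(x)\propto F(x)e^{-\beta^ox}$. Then $\mu_x=\lambda e^{\beta^ox}$.

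Let $\lambda\downarrow0$ with $\beta^o$ fixed. Then $\delta\to0$, $G(x)\mu_x/\epsilon\to F(x)$, and $\bar x(t)\to0$ uniformly in $t$. Consequently $a(x)/\mu_x\to x$, and
\[
\Sigma/\epsilon\to1+\sigma^2,\qquad\E\{(1-\Delta)|a|\}/\epsilon\to1,\qquad\E\{(1-\Delta)a\}/\epsilon\to0 .
\]
It follows that $\epsilon A\to\kappa_0$ and $\kappa\to\kappa_0$. The second term of (\ref{V}) is $o(A)$, so (\ref{opt}) gives the stated limit for $\V$.

\emph{The estimator.} Choose $d_x\ge0$ with $\sum_xd_x=d$. Retain a censored subject with covariate $x$ with the fixed probability
\[
\pi_x=\frac{d_x\epsilon}{G(x)e^{-\mu_x}},
\]
which is below one for small $\lambda$. This rule has budget $d$. Let $E_x$ count the failures with covariate $x$, and let $R_x$ count the retained censored subjects with covariate $x$. When $d_x>0$, estimate the number of censored subjects with covariate $x$ by $\hat C_x=R_x/\pi_x$. The two schemes differ as follows.
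\begin{itemize}
\item Uncounted scheme: take $\beta^o=0$, $d_{\pm x_2}=d/2$ and $d_{\pm x_1}=0$.
\item Counted scheme: for some $\eta\in(0,1)$, take $d_{x_2}=(1-\eta)d$, $d_{\pm x_1}=\eta d/2$ and $d_{-x_2}=0$. Obtain the remaining count by subtraction:
\[
\hat C_{-x_2}=n-n_e-\sum_{x\ne-x_2}\hat C_x .
\]
\end{itemize}
In both schemes, set
\[
\hat\beta=\frac1{2x_2}\log\frac{\log(1+E_{x_2}/\hat C_{x_2})}{\log(1+E_{-x_2}/\hat C_{-x_2})},
\]
with $\hat\beta=0$ if this is undefined.

Along any path, $\E_\theta E_x/\E_\theta\hat C_x=\exp(\mu_{x,\theta})-1$ for $x=\pm x_2$, where $\mu_{x,\theta}=e^{\beta_\theta x}\int_0^1\lambda_\theta(t)\,dt$. Thus $\hat\beta$ is a smooth function of the counts divided by $n$, and this function equals $\beta_\theta$ at their expectations. The counts are Poisson or multinomial. The central limit theorem and the delta method, applied under $\theta_n=O(n^{-1/2})$, show that $\hat\beta$ is regular, with a normal limit.

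\emph{The variance.} Let a dot denote a relative error, as in $\dot E_x=E_x/\E E_x-1$. The derivative of $\log\log(1+y)$ with respect to $\log y$ tends to one as $y\to0$. The linear part of $2x_2(\hat\beta-\beta^o)$ is therefore
\[
\dot E_{x_2}-\dot E_{-x_2}-\dot C_{x_2}+\dot C_{-x_2},
\]
up to coefficients that tend to one as $\lambda\downarrow0$. In the same limit,
\[
n\epsilon\operatorname{Var}(\dot E_x)\to1/F(x),\qquad n\epsilon\operatorname{Var}(\dot R_x)\to1/d_x .
\]
The covariance between the relative errors of two different counts is $0$ in the Poisson case and $-1/n$ in the multinomial case. It is negligible after multiplication by $n\epsilon$.

In the uncounted scheme, $\dot C_{\pm x_2}=\dot R_{\pm x_2}$. Hence
\[
4x_2^2\,\epsilon V\to\frac4w+\frac4d=4\left(\frac1w+\frac1D\right).
\]
In the counted scheme, put $g_x=G(x)/G(-x_2)$. Then
\[
\dot C_{-x_2}=-\sum_{x\ne-x_2}\{g_x+o(1)\}\dot R_x-\sum_xo(1)\dot E_x,
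\]
where the $o(1)$ terms are deterministic and vanish as $\lambda\downarrow0$. Hence
\[
4x_2^2\,\epsilon V\to\frac4w+\frac{(1+g_{x_2})^2}{(1-\eta)d}+\frac{2(g_{x_1}^2+g_{-x_1}^2)}{\eta d}.
\]
For $x\ne-x_2$, we have $g_x=e^{-\beta^o(x+x_2)}F(x)/F(-x_2)$, which tends to zero as $\beta^o\to\infty$. Letting $\beta^o\to\infty$ and then $\eta\downarrow0$, the last limit tends to $4/w+1/d=4(1/w+1/D)$.

In both schemes, a diagonal choice of the parameters and (\ref{moments}) give a sequence of models with $\epsilon V\to1/(\alpha+\sigma^2)$. Along this sequence,
\[
\frac VA\to\frac{1+\sigma^2}{\alpha+\sigma^2}=\frac1{1-\kappa_0/(1+D)}. \qedhere
\]
\end{proof}

The two constructions show where the gains come from. In the uncounted scheme, the whole budget is spent on extreme covariate values, which the positivity needed for weighting does not permit. In the counted scheme, nearly all subjects belong to one low-risk group, whose size can be found by subtraction.

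\subsection{Comparison in the Loewner Order}

We now compare a competitor with budget $d$ to the weighted estimator with budget $d'$. Define
\[
\Gamma(d',D)=\max_{0\le\kappa\le1}\left(1+\frac\kappa{d'}\right)\left(1-\frac\kappa{1+D}\right).
\]
The unconstrained maximizer is $(1+D-d')/2$, so that
\begin{equation}\label{Gamma}
\Gamma(d',D)=\begin{cases}
1,&d'\ge D+1,\\[1mm]
\dfrac{(d'+D+1)^2}{4d'(D+1)},&D-1\le d'\le D+1,\\[4mm]
\dfrac{(d'+1)D}{d'(D+1)},&d'\le D-1 .
\end{cases}
\end{equation}

\begin{theorem}
Fix a scheme and $d,d'>0$.
\begin{itemize}
\item[(a)] Assume A.1--A.3, and let
\[
c_0=\Gamma(d',D)+(\omega-1)(1+1/d').
\]
Consider any regular procedure with budget $d$ and covariance $V$. For every $K\ne0$,
\begin{equation}\label{trace}
\inf_{\rho\in\mathcal{R}}\tr\{K\V(\rho,d')K^T\}\le c_0\tr(KVK^T).
\end{equation}
Moreover, for every $c>c_0$ there is a single $\rho\in\mathcal{R}$ such that
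\[
\V(\rho,d')\preceq c\,V .
\]
\item[(b)] Let $c<\Gamma(d',D)$. There are models satisfying A.1--A.3, with $r=1$ and arbitrarily small $\delta$, in which some regular procedure with budget $d$ has $\V(\rho,d')>c\,V$ for all $\rho\in\mathcal{R}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem 3]
By (\ref{opt}), Theorem 1 and the bound $\kappa\le1$,
\begin{equation}\label{Wbound}
\frac{\inf_{\rho}\tr\{K\W(\rho,d')K^T\}}{\tr(KVK^T)}
\le\left(1+\frac\kappa{d'}\right)\left(\omega-\frac\kappa{1+D}\right)\le c_0 .
\end{equation}
Since $\V\preceq\W$, this proves (\ref{trace}).

For the matrix statement, consider the set of symmetric matrices
\[
\mathcal{S}=\{\W(\rho,d')+P:\ \rho\in\mathcal{R},\ P\succeq0\}.
\]
It is convex, because $\mathcal{R}$ is convex and $\rho\mapsto1/\rho$ is convex. Suppose that $c_0V$ is not in its closure. Then there is a symmetric $U\ne0$ with
\[
c_0\tr(UV)<\inf_{S\in\mathcal{S}}\tr(US).
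\]
The infimum would be $-\infty$ unless $U\succeq0$, so $U=K^TK$ for some $K\ne0$. This contradicts (\ref{Wbound}). Hence $c_0V$ lies in the closure of $\mathcal{S}$.

Theorem 1, applied to row vectors $K$, shows that $V$ is positive definite. Given $c>c_0$, choose $S\in\mathcal{S}$ within operator-norm distance $(c-c_0)\lambda_{\min}(V)$ of $c_0V$. The corresponding $\rho$ satisfies $\V(\rho,d')\preceq S\preceq cV$.

For (b), continuity gives $\kappa_0\in(0,1)$ with $(1+\kappa_0/d')\{1-\kappa_0/(1+D)\}>c$. Apply Theorem 2 with this $\kappa_0$.
\end{proof}

The matrix statement covers the D- and E-criteria as well as the trace criteria. For a trace criterion, the probabilities $\rho\propto\xi$ serve against all competitors at once. For the matrix statement, $\rho$ may depend on $V$.

Since $\omega\to1$ as $\delta\to0$, Theorem 3 identifies $\Gamma(d',D)$ as the exact worst-case variance ratio in the rare-event limit. Substitution in (\ref{Gamma}) gives the constants of the abstract.

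\begin{corollary}
Under A.1--A.3, the following hold in the limit $\delta\to0$, in the sense of Theorem 3.
\begin{itemize}
\item[(a)] In the uncounted scheme, the largest improvement by a regular procedure at equal budgets is the factor
\[
\Gamma(d,d)=1+\frac1{4d(d+1)} .
\]
The weighted estimator with budget $d'$ matches all regular procedures with budget $d$, in all models, if and only if $d'\ge d+1$.
\item[(b)] In the counted scheme, for $d\ge1/3$, the largest improvement by a regular procedure at equal budgets is the factor
\[
\Gamma(d,4d)=\frac{4d+4}{4d+1}.
\]
For any $d>0$, the weighted estimator with budget $d'$ matches all regular procedures with budget $d$, in all models, if and only if $d'\ge4d+1$.
\end{itemize}
\end{corollary}

\section{Cox Model Refinements}

\subsection{Delayed Entry, Strata and Time-Dependent Coefficients}

Delayed entry and time-dependent covariates are already part of A.1. A time-dependent coefficient that is a multiple of a known bounded function is the same as a time-dependent covariate. For a stratified analysis with finitely many strata, include the stratum in $Z$, and define $\lambda_0$ and $\bar x$ within strata. The proofs are unchanged.

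\subsection{Pilot Samples and Discarded Failures}

The budget in (\ref{V}) does not include the pilot of the two-step procedure. If that pilot contains $d_0$ censored subjects per failure, the comparison at equal total cost follows from Theorem 3 with $d=d'+d_0$.

A competitor might also discard some failures to make room for more censored subjects. If it keeps on average at most $(1+d)n\epsilon$ records in total, it can be reproduced within our class with budget $d+1$, because failures are free in our class. In the uncounted scheme its rare-event improvement is therefore at most
\[
\Gamma(d,d+1)=1+\frac1{d(d+2)} .
\]
We do not claim that this last constant is sharp for such competitors.

\subsection{Pseudo-Observations}

For time-dependent covariates, \citet{kg} recommend sampling individual rows of the counting-process data, called pseudo-observations, instead of whole subjects. The following example shows that Corollary 1 has no analogue for this variant. It can lose the whole factor $1+1/d$.

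Take $\beta^o=0$, $L=0$, $C=1$ and a constant baseline hazard $\lambda$. Let $X(t)=W$ on $(0,1/2]$ and $X(t)=-W$ on $(1/2,1]$, where $W$ is a fair random sign. Then $\bar x=0$, $\Sigma=\epsilon$ and $a(Z)=0$. By (\ref{V}), uniform sampling of whole subjects has the full-data variance $\Sigma^{-1}$ at every positive budget.

Now apply the same variance formula with rows as the units. Each failure-free row has $a=\pm\lambda/2$, with symmetric signs. A subject has $e^{-\lambda/2}+e^{-\lambda}$ such rows on average. With $d$ sampled rows per failure, the optimized variance is therefore
\[
\Sigma^{-1}\left\{1+\frac{\lambda^2(e^{-\lambda/2}+e^{-\lambda})^2}{4d\epsilon^2}\right\},
\]
and the factor in braces tends to $1+1/d$ as $\lambda\downarrow0$.

The conclusion persists if whole subjects are charged for all their rows. The failures contribute on average at most $n\epsilon/2$ failure-free rows. For $d>1/2$, a positive budget remains for the censored subjects, at two rows each. Cancellation along a trajectory thus works in favor of sampling whole subjects.

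\section{Numerical Results}

Table \ref{tab} evaluates the constants of Corollary 1. Its last row is the factor $1+1/d$, which is the bound obtained from (\ref{opt}) and Lemma 1 by comparison with the full-data estimator alone.

\begin{table}[ht]
\centering
\caption{\label{tab}Largest ratio of the optimized weighted variance to the variance of a regular competitor, in the limit $\delta\to0$.}
\medskip
\begin{tabular}{lcccc}
\hline
Competitor&$d=1$&$d=2$&$d=4$&$d=10$\\
\hline
Retained records only&1.1250&1.0417&1.0125&1.0023\\
Retained records and cohort size&1.6000&1.3333&1.1765&1.0732\\
Full data&2.0000&1.5000&1.2500&1.1000\\
\hline
\end{tabular}
\end{table}

The correction for positive $\delta$ matters when the limiting gain is this small. For example, with $d=4$ and $\delta=0.01$, Theorem 3 bounds the ratio in the uncounted scheme by $1.026$. The supremum $\delta$ can also be avoided in that scheme. By (\ref{Jstar}), Theorem 1 remains valid with $\omega=1+\E\xi^2/A$, which involves only averages of the quantities used to form the optimal probabilities.

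\section{Discussion and Future Research}

When events are rare and several censored subjects are kept per failure, little is left to gain from efficient estimation or adaptive sampling based on the retained records alone. The weighted estimator loses a fraction of order $1/d$ relative to the full data, but in the rare-event limit only a fraction of order $1/d^2$ can be recovered in this way. Larger gains require information about the discarded records, or restrictions on the law $G$. Even the number of discarded records can be worth a fourfold increase in the subsample, and Lemma 2 explains why it is not worth more.

Several questions remain open.

$\bullet$ Theorem 2 shows that the bound is best possible as a function of $\kappa$ and $d$. It need not be attained in every model, and we have not determined the exact optimum for a given model.

$\bullet$ The correction $\omega$ is not claimed to be sharp. The best constants at a fixed positive event rate are unknown.

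$\bullet$ Stratum counts, risk-set sizes and calibration totals lie between the counted scheme and the full data. It would be useful to know the corresponding constants for these summaries.

\end{document}
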